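\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{{\bf The constant objective value property for assignment problems:
a proof by exchanging layers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\'{C}usti\'{c} and Klinz identified the sum-decomposable arrays as the cost
arrays for which all feasible solutions of an axial or planar $d$-dimensional
assignment problem cost the same. We derive both characterizations from one
elementary step, the exchange of two layers of a feasible solution.

The planar case, which is the hard part of the original proof, becomes a short
induction on $d$. It treats all sizes $n$ alike and needs no linear algebra,
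no representation theory and no completion theorem for Latin squares. We also
note that the axial statement has to exclude the case $n=2$, $d\ge 3$.
\end{abstract}


\section{Introduction}

Consider a combinatorial optimization problem with a finite ground set $E$,
costs $c\colon E\to\mathbb{R}$ and a family of subsets of $E$ called feasible
solutions. For any $S\subseteq E$ write
\[
c(S):=\sum_{x\in S}c(x).
\]
The objective value of a feasible solution $F$ is $c(F)$.

\begin{definition}[\cite{CK}]
The cost function $c$ has the \emph{constant objective value property} (COVP)
if $c(F)=c(F')$ for any two feasible solutions $F$ and $F'$.
\end{definition}

The central result of \'{C}usti\'{c} and Klinz \cite[Theorems 2.6 and 2.9]{CK}
states that, for the axial and the planar $d$-dimensional assignment problem,
the COVP is equivalent to sum-decomposability of the cost array. The purpose
of this note is to give a simpler proof.
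\medskip

{\bf Related results.}
For $d=2$ the result says that all assignments cost the same exactly when
$c(i,j)=u_i+v_j$. This goes back to Berenguer's work on the travelling salesman
problem~\cite{B79}.

In \cite{CK} the axial case is handled by a short exchange argument, whereas
the planar proof depends on the size $n$. For $n\ge4$, Ryser's completion
theorem~\cite{R51} is used to build two solutions that differ only inside a
$2\times\cdots\times2$ subarray, and an inclusion-exclusion formula then yields
the decomposition. For $n=3$, the dimension of the space of sum-decomposable
arrays is compared with the rank of the incidence matrix of all feasible
solutions. That rank is bounded through three coupled determinant recursions.

The question also has a polyhedral form. For a feasible problem, the COVP
forces sum-decomposability if and only if the convex hull of the feasible
solutions has the same dimension as the linear relaxation. In this form the
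planar case with $d=3$ was studied by Euler, Burkard and Grommes~\cite{EBG}.
The axial case with $n\ge3$ was settled by Appa, Magos and Mourtos~\cite{AMM}.

Bulutoglu~\cite{Bu} treats general assignment polytopes by splitting the space
of arrays into irreducible representations of $S_n\times\cdots\times S_n$.
This gives the shortest earlier route to the planar theorem that we know of.
The COVP arrays form a proper invariant subspace that contains the
sum-decomposable arrays, and the orthogonal complement of the latter is
irreducible. The work there lies in identifying this complement as a tensor
product of standard representations and in the theorems that make it
irreducible. More recently, Lee~\cite{Lee} and Li and Zhou~\cite{LZ} used
association schemes and Fourier analysis to find the dimension for many further
parameters. These three papers reach well beyond the two cases considered here.
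\medskip

{\bf Results and organization of the paper.}
Section~\ref{sec:ap} contains the definitions, an exchange lemma and the proofs
of both characterizations. No outside result is used.

The main simplification is in the planar case (Theorem~\ref{thm:planar}). We
show that the difference of two layers of a COVP array is a COVP array of one
dimension less, and the theorem follows by induction. The axial case
(Theorem~\ref{thm:axial}) comes from the same lemma, by a variant of the
argument in~\cite{CK}. We prove it for all parameters except $n=2$, $d\ge3$,
where it is false (Example~\ref{ex:two}).

Two of our ingredients are standard: exchanging two values of an index, and
building a planar solution by stacking relabelled copies of a lower-dimensional
one. Both occur in~\cite{CK}, in the proofs of Theorem~2.6 and Proposition~2.8
respectively. The step we have not seen elsewhere is their combination in the
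averaging identity~\eqref{eq:average}, which makes the induction possible.


\section{The COVP for $d$-dimensional assignment problems}\label{sec:ap}

\subsection{Multi-dimensional assignment problems and their layers}

Fix a size $n\ge2$ and use the index set $N=\{0,1,\ldots,n-1\}$ with addition
modulo $n$. A $d$-dimensional cost array is a function
$c\colon N^d\to\mathbb{R}$.

\begin{definition}
Let $0\le s<d$. A set $F\subseteq N^d$ is a \emph{feasible solution of the
$(d,s)$-AP} if, whenever values are prescribed for $s$ of the coordinates,
exactly one element of $F$ takes these values. The $(d,1)$-AP is called
\emph{axial} and the $(d,d-1)$-AP is called \emph{planar}.
\end{definition}

We admit $s=0$, where the feasible solutions are the one-element sets, only as
the start of an induction.

For $d\ge2$ write the elements of $N^d$ as $(y,t)$ with $y\in N^{d-1}$ and
$t\in N$. The \emph{layer} of $F\subseteq N^d$ at height $t$ is
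$F_t=\{y\colon (y,t)\in F\}$. For $a\in N$ define the $(d-1)$-dimensional
\emph{difference array} $g_a$ of $c$ by
\begin{equation}\label{eq:diff}
g_a(y)=c(y,a)-c(y,0).
\end{equation}

\begin{lemma}\label{lem:exchange}
Let $d\ge2$, let $c$ have the COVP for the $(d,s)$-AP, and let $F$ be a
feasible solution. Then $g_a(F_t)=g_a(F_u)$ for all $a,t,u\in N$.
\end{lemma}

\begin{proof}
We may assume $a\ne0$ and $t\ne u$. Permuting the layers only renames the
values of the last coordinate, so it preserves feasibility. Arrange the layers
so that $F_t$ is at height $0$ and $F_u$ is at height $a$. Exchanging these two
layers changes the objective value by $g_a(F_t)-g_a(F_u)$, and by the COVP this
change is zero.
\end{proof}

\subsection{Sum-decomposable arrays}

\begin{definition}
An array $c\colon N^d\to\mathbb{R}$ is \emph{sum-decomposable with parameters
$d$ and $s$} if $c=\sum_Q f_Q$, where $Q$ ranges over the $s$-element subsets
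of $\{1,\ldots,d\}$ and $f_Q$ depends only on the coordinates in $Q$.
\end{definition}

The easy direction of both theorems holds for all parameters.

\begin{observation}\label{obs:easy}
A sum-decomposable array with parameters $d$ and $s$ has the COVP for the
$(d,s)$-AP. Indeed, as $x$ runs through a feasible solution $F$, its
coordinates in $Q$ run through $N^s$ exactly once. So $f_Q(F)$ does not depend
on $F$.
\end{observation}

\subsection{The COVP for the axial case: $(d,1)$-AP}

\begin{theorem}\label{thm:axial}
Let $n\ge3$ or $d=2$. An array $c$ has the COVP for the $(d,1)$-AP if and only
if it is sum-decomposable with parameters $d$ and $1$.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:easy} we only need to decompose an array $c$ with the
COVP. Suppose that $y,z\in N^{d-1}$ differ in every coordinate. Choose
permutations $\pi_k$ of $N$ with $\pi_k(0)=y_k$ and $\pi_k(1)=z_k$. Then
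$\{y\}$ and $\{z\}$ are layers of the feasible solution
$\{(\pi_1(t),\ldots,\pi_{d-1}(t),t)\colon t\in N\}$, so $g_a(y)=g_a(z)$ by
Lemma~\ref{lem:exchange}.

It follows that each $g_a$ is constant. For $d=2$ this is immediate. For
$n\ge3$ it holds because, given any two points, some third point differs from
both in every coordinate.

Any coordinate can play the role of the last one. Hence resetting the $k$-th
coordinate of $x\in N^d$ to $0$ lowers $c(x)$ by an amount $v_k(x_k)$ that does
not depend on the other coordinates. Resetting the coordinates one after
another gives $c(x)=c(0,\ldots,0)+v_1(x_1)+\cdots+v_d(x_d)$, and the constant
can be absorbed into $v_1$.
\end{proof}

Theorem~2.6 of \cite{CK} is stated with no restriction on $n$. The next example
shows that it fails for every pair $(n,d)$ excluded above.

\begin{example}\label{ex:two}
Let $n=2$ and $d\ge3$. The feasible solutions of the $(d,1)$-AP are the pairs
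$\{x,\bar x\}$ of complementary $0$-$1$ vectors, so the COVP says precisely
that $c(x)+c(\bar x)$ is constant. This holds for the array with
$c(0,\ldots,0)=1$, $c(1,\ldots,1)=-1$ and zeros elsewhere. But every
sum-decomposable array with parameters $d$ and $1$ satisfies
\[
c(0,\ldots,0)+c(e_1+e_2)=c(e_1)+c(e_2),
\]
where $e_k$ is the $k$-th unit vector. For our array the left side is $1$ and
the right side is $0$.
\end{example}

\subsection{The COVP for the planar case: $(d,d-1)$-AP}

A \emph{line in direction $k$} is a set of $n$ points obtained by fixing all
coordinates but the $k$-th. The feasible solutions of the planar problem are
the sets that meet every line exactly once. An array is sum-decomposable with
parameters $d$ and $d-1$ if it equals $f_1+\cdots+f_d$, where $f_k$ does not
depend on the $k$-th coordinate.

\begin{theorem}\label{thm:planar}
For all $n$ and $d$, an array $c$ has the COVP for the $(d,d-1)$-AP if and only
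if it is sum-decomposable with parameters $d$ and $d-1$.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:easy} we only need to decompose an array $c$ with the
COVP. We use induction on $d$. For $d=1$ the feasible solutions are the single
points, so $c$ is constant, as required.

Let $d\ge2$, and let $G\subseteq N^{d-1}$ be any feasible solution of the
$(d-1,d-2)$-AP. Let $F\subseteq N^d$ be the set whose layers are the cyclic
shifts
\[
F_t=G+(t,0,\ldots,0),\qquad t\in N.
\]
These shifts partition $N^{d-1}$, because on each line in direction $1$ the
unique point of $G$ is moved through all $n$ positions. Thus $F$ meets every
line in direction $d$ exactly once. It also meets every other line exactly
once, since such a line has constant height and each shift of $G$ is feasible.
So $F$ is feasible.

By Lemma~\ref{lem:exchange}, $g_a$ has the same sum on all $n$ parts of this
partition, one of which is $G$. Therefore
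\begin{equation}\label{eq:average}
g_a(G)=\frac1n\,g_a(N^{d-1})\qquad\text{for all }a\in N.
\end{equation}
The right side does not depend on $G$, so each $g_a$ has the COVP for the
$(d-1,d-2)$-AP. Applying the induction hypothesis for each $a$, we can write
$g_a(y)=f_1(y,a)+\cdots+f_{d-1}(y,a)$, where $f_k$ does not depend on $y_k$.
By~\eqref{eq:diff},
\[
c(y,a)=f_1(y,a)+\cdots+f_{d-1}(y,a)+c(y,0).
\]
The last term does not depend on $a$, so this is the required decomposition.
\end{proof}


\section{Conclusion}

Both characterizations follow from the fact that a difference array of a COVP
array has the same sum on all layers of a feasible solution. In the axial case
the layers are single points, and the difference arrays are constant. In the
planar case the layers form a partition, and the difference arrays inherit the
COVP.

Apart from one cancellation of the factor $n$ in \eqref{eq:average}, the proofs
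only add and subtract costs. Hence Theorem~\ref{thm:axial} holds for costs in
any abelian group, and Theorem~\ref{thm:planar} holds for costs in any abelian
group in which $nz=0$ implies $z=0$.


\end{document}
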